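# On Constant-Size Reservoirs for All Horizons at Most Times: The Role of Littlestone Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A biased reservoir can represent an unbounded data stream in constant space, provided that the time scale of interest is chosen before sampling begins. Known synopses which allow the horizon to be chosen at query time pay a factor logarithmic in the stream length. We show that this factor can often be removed, if the replacement policy may inspect the data and may fail at a small fraction of the time steps.

For every query class of finite Littlestone dimension, we construct a one-pass reservoir whose number of points is *independent of the stream length*. On every stream fixed in advance, and at all but an expected $\delta$ fraction of the times, its points can be reweighted to answer all queries within additive error $\epsilon$, *simultaneously for every horizon and every monotone bias function*. The stream may evolve arbitrarily.

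The condition on the queries is exact. For $0/1$-valued queries and fixed $\epsilon<1/4$ and $\delta<1/2$, the reservoir requirement for $T$ arrivals is constant if the Littlestone dimension is finite, linear if the VC dimension is infinite, and between $\Omega(\log T)$ and $O(\log T\log\log T)$ otherwise. We also show that neither the exceptional times nor the inspection of the data can be avoided in general.

## 1. INTRODUCTION

Reservoir sampling [20] is a convenient way to summarize a data stream, because the summary consists of actual records. When the stream evolves, however, a uniform sample soon says little about recent behavior. Aggarwal [1] addressed this problem with temporal bias functions. He showed that an exponential bias of rate $\lambda$ can be maintained in one pass with about $1/\lambda$ points, however long the stream runs. His aim was a reservoir which answers queries over user-defined horizons, does not lose the distant past, and does not deteriorate with time.

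A fixed bias meets this aim only in part. The reservoir has few points for horizons much shorter than $1/\lambda$, and almost no points much older than $1/\lambda$. More general decay functions can be supported [14], but they too are selected in advance.

The usual alternative is to keep information for each of the $\log t$ time scales of a stream of length $t$. This is done by window samplers [5, 8], exponential histograms [11], pyramidal time frames [2], sketches with query-time decay [10], and persistent sketches [19]. All of their size bounds contain a logarithmic factor, as does that of adaptive windowing [6]. Logarithmic lower bounds are known for related window problems when the guarantee must hold at every time [11, 13]. It would therefore seem that one must choose between constant size and freedom of horizon.

We will show that, for many query classes, this choice is forced only at rare times. The starting point is a known phenomenon: around a typical position, the averages of a bounded sequence change substantially at only a bounded number of scales. This underlies jump inequalities in ergodic theory [15] and selective prediction [12, 17].

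These results do not provide a synopsis. The relevant scales depend on the data and change with time. They must be found without keeping a sample at every scale, and errors must not accumulate as summaries are repeatedly replaced by similar ones. We solve both problems with one feedback rule, which uses a counter in the spirit of the CUSUM statistic [16] to choose the scale to be sampled next.

We will establish the following results.

- For queries of finite Littlestone dimension, a reservoir of constant size has additive error at most $\epsilon$ for all horizons and monotone bias functions, at all but an expected $\delta$ fraction of the times. The stream is arbitrary, but may not depend on the random choices of the algorithm. More generally, $ab/\epsilon^4$ points suffice up to logarithmic factors in $b$, $1/\epsilon$ and $1/\delta$, where $a$ and $b$ are complexity parameters of a class of $[0,1]$-valued queries (Theorem 4.1). For large $a$ and $b\ge12\log_2a$, some classes require $\Omega(ab/\epsilon^4)$ points (Theorem 5.2).

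- For $0/1$-valued queries and fixed small $\epsilon$ and $\delta$, constant size is possible *if and only if* the Littlestone dimension is finite (Theorem 5.1).

- Of the three query types tested in [1], class counts and averages of bounded vectors admit constant size on all streams. Range queries on continuous attributes do not. They do admit it when the points are drawn independently from arbitrarily changing distributions of bounded density on a cube (Theorem 4.2).

- A policy which ignores the data needs logarithmic size even for a single binary query (Theorem 5.3). Thus no choice of bias function can achieve our guarantee.

Our guarantee concerns the accuracy of a weighted set of stored points. It does not prescribe inclusion probabilities as in [1], and a stored point may stand in for a horizon to which it does not belong.

The rest of the paper proceeds as follows. Section 2 defines the problem and bounds the extent to which a stream can evolve. Section 3 presents the sampling policy, and Section 4 analyzes it for query estimation. Section 5 contains the lower bounds, and Section 6 concludes.

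## 2. UNIVERSAL RESERVOIRS AND THE EXTENT OF STREAM EVOLUTION

Let $x_1,x_2,\ldots$ be a stream of points from a domain $X$, and let $\mathcal Q$ be a class of queries $q:X\to[0,1]$. For a signed measure $\mu$, write $\mu(q)=\int q\,d\mu$ and $\|\mu\|=\sup_{q\in\mathcal Q}|\mu(q)|$. Two probability distributions are at distance at most $1$ in this seminorm.

Let $e_x$ be the point mass at $x$, and let $\mu_I=|I|^{-1}\sum_{r\in I}e_{x_r}$ for a set $I$ of positions. We write $(u,v]=\{u+1,\ldots,v\}$, and call $v$ the *end* of this interval. An interval is *dyadic* if it equals $(i\ell,(i+1)\ell]$ for an integer $i\ge0$ and a power of two $\ell$. Two dyadic intervals are either nested or disjoint.

A *bias function* $f(r,t)$ is nonnegative and nondecreasing in $r\le t$, with $f(t,t)>0$. It defines the distribution

$$\mu_{f,t}=\sum_{r\le t}f(r,t)\,e_{x_r}\Big/\sum_{r\le t}f(r,t).$$

The horizon $h$ corresponds to the special case $\mu_{(t-h,t]}$.

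**DEFINITION 2.1.** *A reservoir of size $n$ reads the stream once and holds at most $n$ of its points, together with auxiliary information. Given $f$ at time $t$, it returns a probability distribution on the points that it holds. It is* accurate *at time $t$ if, for every bias function $f$, this distribution is within $\epsilon$ of $\mu_{f,t}$. It is* $(\epsilon,\delta)$-universal *if, for every fixed stream and every $T$, the expected number of times $t\le T$ at which it is not accurate is at most $\delta T$.*

Put $f(0,t)=0$. The identity $f(r,t)=\sum_{s\le r}(f(s,t)-f(s-1,t))$ gives the following reduction, which is due to Cohen and Strauss [9].

**OBSERVATION 2.1.** *The distribution $\mu_{f,t}$ is a convex combination of the distributions $\mu_{(t-h,t]}$, with coefficients which depend only on $f$ and $t$. It therefore suffices to be accurate for all horizons $h\le t$.*

We measure the query class in two ways. Here $\sigma_1,\sigma_2,\ldots$ are independent uniform signs.

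**DEFINITION 2.2.** *The class $\mathcal Q$ has* complexity $(a,b)$, *where $a,b\ge1$, if for every $k$*

$$\mathbb E\sup_{q\in\mathcal Q}\Big|\sum_{i=1}^k\sigma_i\,q(z_i)\Big|\le\sqrt{ak}\quad\text{for all }z_1,\ldots,z_k\in X,\tag{1}$$

$$\mathbb E\sup_{x\in X}\sum_{i=1}^k\sigma_i\,q_i(x)\le\sqrt{bk}\quad\text{whenever each }q_i\in\mathcal Q\text{ is a function of }\sigma_1,\ldots,\sigma_{i-1}.\tag{2}$$

Condition (1) bounds the Rademacher complexity. Condition (2) bounds the sequential Rademacher complexity [18] of the *dual* class, in which points and queries exchange roles.

For $0/1$-valued queries, consider complete binary decision trees whose internal nodes are labeled by points. The *Littlestone dimension* is the largest depth of such a tree in which every root-to-leaf path agrees with some query. It is at least the VC dimension. We will use three known facts.

- **(F1)** VC dimension $d$ gives (1) with $a=O(d+1)$ [7].
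- **(F2)** If the dual class has Littlestone dimension $d^*$, then (2) holds with $b=O(d^*+1)$ [3].
- **(F3)** The Littlestone dimension is infinite if and only if, for every $T$, there are points $x_1,\ldots,x_T$ and queries $q_1,\ldots,q_T$ such that $q_i(x_j)=1$ exactly when $i\le j$. This is due to Shelah and Hodges; see [4, Theorem 3].

The condition in (F3) is symmetric in points and queries, after both orders are reversed. Hence a class of finite Littlestone dimension has finite $a$ and $b$.

For example, the indicators of class labels have $a,b=O(1)$, however many labels there are. Averages of vectors in a Euclidean unit ball correspond to the queries $q_u(x)=(1+\langle u,x\rangle)/2$ with $|u|\le1$. By the Cauchy–Schwarz inequality, these have complexity $(1,1)$ in every dimension.

Next, we quantify evolution across scales.

**DEFINITION 2.3.** *Let $U$ be a dyadic interval. Consider partitions $\mathcal P_0=\{U\},\mathcal P_1,\ldots,\mathcal P_\kappa$ of $U$ into dyadic intervals, each refining the previous one. Let $A_k$ be the part of $\mathcal P_k$ which contains a uniformly random $r\in U$. The* evolution $V_\kappa(U)$ *is the maximum, over such sequences of partitions, of*

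$$\sum_{k<\kappa}\mathbb E\|\mu_{A_{k+1}}-\mu_{A_k}\|.$$

The trivial bound is $\kappa$. Sequential symmetrization, as in [18], gives a better one.

**LEMMA 2.1.** *Under condition (2), every stream satisfies $V_\kappa(U)\le2\sqrt{b\kappa}$.*

PROOF. Fix the partitions and a number $\xi>0$. For each $k<\kappa$ and each $A\in\mathcal P_k$, draw two parts of $\mathcal P_{k+1}$ inside $A$, with probabilities proportional to length. All draws are independent. Name the two parts $A^+$ and $A^-$, and choose a query $q_{k,A}$, so that

$$\mu_{A^+}(q_{k,A})-\mu_{A^-}(q_{k,A})\ge\|\mu_{A^+}-\mu_{A^-}\|-\xi.$$

With independent signs $\sigma_0,\sigma_1,\ldots$, put $A_0=U$, $A_{k+1}=A_k^{\sigma_k}$ and $q_k=q_{k,A_k}$. Finally, choose $r$ uniformly in $A_\kappa$.

The sequence $(A_k)$ has the distribution in Definition 2.3. Given all choices up to that of $A_{k+1}$, the position $r$ is uniform in $A_{k+1}$. Therefore

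$$2\,\mathbb E[\sigma_kq_k(x_r)]\ge\mathbb E\|\mu_{A_k^+}-\mu_{A_k^-}\|-\xi\ge\mathbb E\|\mu_{A_{k+1}}-\mu_{A_k}\|-\xi.$$

The last step is Jensen's inequality, applied to one of the two independent draws.

Once all the pairs are fixed, $q_k$ depends only on the earlier signs. Thus (2) gives $\sum_k\mathbb E[\sigma_kq_k(x_r)]\le\sqrt{b\kappa}$. Now let $\xi\to0$. □

## 3. SAMPLING WITH A DATA-DEPENDENT REPLACEMENT POLICY

Fix $\epsilon,\delta\in(0,1/2]$, and assume (1). Let $B=2^w$ be the least power of two which is at least $128/\epsilon$. The policy has a depth limit $K$, which we will choose in Section 4. Put

$$\eta=\frac{\delta}{40BK},\qquad m=4096\,B^2\left\lceil a+\ln(B^2/\eta)\right\rceil.$$

### 3.1 Profiles

Divide a dyadic interval $C$ into *cells* of length $\max(1,|C|/B)$. A *block* of $C$ is an interval which is a union of cells.

The *profile* of $C$ has $m/B$ slots for each cell, and hence at most $m$ slots in all. Each slot is an independent uniform reservoir of size one for its cell. For $r\in C$, let $y_r^C$ be the empirical distribution of the slots of the cell containing $r$. The error of the completed profile is

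$$\operatorname{err}(C)=\max_{J\text{ a block of }C}\Big\|\sum_{r\in J}(y_r^C-e_{x_r})\Big\|.$$

**LEMMA 3.1.** *We have $\Pr[\operatorname{err}(C)>|C|/(16B)]\le\eta$ and $\mathbb E\operatorname{err}(C)\le|C|/(8B)$.*

PROOF. If $|C|\le B$, the error is zero. Otherwise, fix a block whose slots hold $Z_1,\ldots,Z_k$, where $k\le m$. Its error divided by $|C|$ is

$$Y=\frac1m\sup_q\Big|\sum_i\big(q(Z_i)-\mathbb Eq(Z_i)\big)\Big|.$$

Symmetrization and (1) give $\mathbb EY\le2\sqrt{a/m}\le1/(32B)$. Changing one slot changes $Y$ by at most $1/m$. The bounded differences inequality [7] therefore gives

$$\Pr[Y>1/(16B)]\le e^{-m/(512B^2)}\le\eta/B^2.$$

There are at most $B^2$ blocks, which proves the first claim. The second follows because $\operatorname{err}(C)\le|C|$ and $\eta\le1/(16B)$. □

For the analysis, we imagine that every dyadic interval has its own independent profile. The algorithm will construct only a few of them.

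### 3.2 Choosing the Scales

We arrange some of the dyadic intervals into a forest, and call them *nodes*. The roots are $(0,1],(1,2],(2,4],(4,8],\ldots$, and they have depth $1$. Nodes of length $1$ are leaves. Every other node is split as follows.

**ALGORITHM 3.1.** *The first child $C_1$ of a node $U$ is its left half. The* anchor $\nu_U$ *is the average of $y_r^{C_1}$ over $r\in C_1$. The initial* debt *is $D_1=|U|/4$.*

*For $i=2,3,\ldots$, until $U$ is covered, let $C_i$ be the longest dyadic interval which starts immediately after $C_{i-1}$ and has length at most $\max(1,D_{i-1}/2)$. When $C_i$ has been read, compute its deviation, its penalty and the new debt:*

$$\operatorname{dev}(C_i)=\max_{J\text{ a block of }C_i}\Big\|\sum_{r\in J}(y_r^{C_i}-\nu_U)\Big\|,\qquad P_i=|C_i|\left\lfloor\frac{B\operatorname{dev}(C_i)}{|C_i|}\right\rfloor,$$

$$D_i=|C_i|\max\Big(0,\Big\lfloor\frac{D_{i-1}}{|C_i|}\Big\rfloor-1\Big)+P_i.$$

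Children which resemble the anchor reduce the debt. The following children then become shorter, so that scales are skipped. Children which differ from the anchor increase the debt, and the skipped scales return. The debt will serve two purposes: it bounds the error of using the anchor, and it forces a typical child to lie at a scale where the stream changes.

By dyadic nesting, every child lies in one half of $U$. For $i\ge2$, the definitions give

$$B\operatorname{dev}(C_i)-|C_i|\le P_i\le B\operatorname{dev}(C_i)\le B|C_i|,\tag{3}$$

$$D_{i-1}+P_i-2|C_i|\le D_i\le D_{i-1}+P_i-|C_i|\cdot\mathbf 1[|C_i|\ge2].\tag{4}$$

Each child is determined before its first point arrives. Induction on depth yields the following.

**OBSERVATION 3.1.** *Whether a dyadic interval $A$ is generated at a given depth depends only on profiles of intervals which end before $A$ begins. This event is therefore independent of the profiles of $A$ and its subintervals. The same holds if splitting is started from any dyadic interval.*

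**LEMMA 3.2.** *The children of a node satisfy the following, whenever the children mentioned exist.*

1. $|C_{i+1}|\ge|C_i|/4$.
2. $D_i\le3B|C_i|$.
3. $D_i\le4(|C_{i+1}|+\cdots+|C_{i+w}|)$.

PROOF. Let $\alpha_i\ge|C_i|$ be the largest power of two dividing the end of $C_i$. This is the length of the longest dyadic interval starting immediately after $C_i$.

If $|C_i|\ge2$, the rule gives $D_i\ge|C_i|/2$. Hence the length $\max(1,|C_i|/4)$ is always allowed for $C_{i+1}$, which proves part 1.

For $i\ge2$, call $C_i$ *forced* if $|C_i|=\alpha_{i-1}$. If $C_i$ is forced, then $\alpha_i\ge2|C_i|$. If it is not forced, then the debt ruled out twice its length, so $D_{i-1}<4|C_i|$.

We prove part 2 together with the bound $D_i\le2B\alpha_i$. Both are clear for $i=1$. For a forced child, (3), (4) and induction give $D_i\le3B|C_i|\le2B\alpha_i$. For any other child, $D_i\le(4+B)|C_i|\le2B|C_i|$.

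For part 3, first suppose that $C_{i+1},\ldots,C_{i+w}$ are all forced. Then $|C_{i+w}|\ge2^{w-1}\alpha_i\ge D_i/4$. Otherwise, some $C_{i+k}$ with $1\le k\le w$ is not forced, and (4) gives

$$D_i\le D_{i+k-1}+2\sum_{j=1}^{k-1}|C_{i+j}|\le4\sum_{j=1}^k|C_{i+j}|.\qquad\square$$

For a node $U$ with $|U|\ge4$, let $U^+$ be the interval of length $|U|/4$ which immediately follows it.

**LEMMA 3.3.** *The interval $U^+$ is a node.*

PROOF. Let $A$ be the largest node which starts immediately after $U$. It is not a first child, so it has a preceding sibling or a preceding root $A'$. The nodes $U$ and $A'$ have the same end. Every proper ancestor of $A'$ contains $A$, and therefore $U\subseteq A'$.

By Lemma 3.2, or by the definition of the roots, $|A|\ge|A'|/4\ge|U|/4$. Repeatedly taking the first child of $A$ leads to $U^+$. □

### 3.3 Maintaining the Reservoir

**ALGORITHM 3.2.** *At time $t$, call a node $U$ of depth at most $K$* active *if $t\in U$, or if $t\in U^+$ and $U^+$ also has depth at most $K$. The reservoir holds the profiles of:*

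- *all active nodes;*
- *for each active node of depth less than $K$, its first child and the last $w$ of its children which ended before $t$;*
- *the last $w$ roots which ended before $t$.*

*All other profiles are discarded or never constructed.*

**LEMMA 3.4.** *Algorithm 3.2 can be run in one pass with at most $n=7Kwm$ points. Apart from these points and the clock $t$, it stores $O(n\log\log t)$ bits between arrivals, for $t\ge4$.*

PROOF. At most $K$ nodes of depth at most $K$ contain $t$. The map $U\mapsto U^+$ is injective, so there are at most $2K$ active nodes. The number of profiles is thus at most $2K(w+2)+w\le7Kw$.

Each profile is held for an unbroken period which starts at the first position of its node. Hence no discarded profile is needed again. To split a node of depth less than $K$, we need only its debt and the profiles of its first and current children. These are available.

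An active node is determined by $t$, the logarithm of its length, and one bit. Its first child is its left half. Its last $w$ completed children are consecutive, and they finish at its end or just before its current child. They are therefore determined by their lengths. The retained roots are determined by $t$.

By Lemma 3.2, each debt $D_i$ with $i\ge2$ is $|C_i|$ times an integer of size at most $3B$. Including depths and parent pointers, each profile needs $O(\log\log t+\log(KB))$ auxiliary bits. Since $\log(KB)=O(m)$, the claim follows. □

In particular, the logarithmic factor has not been transferred to the time stamps of the stored points.

## 4. APPLICATION TO QUERY ESTIMATION OVER ALL HORIZONS

### 4.1 The Estimator and Its Accuracy

Let $W=(t-h,t]$, and let $\ell$ be the power of two with $4h\le\ell<8h$. At most two dyadic intervals of length $\ell$ meet $W$. For each such interval $I$, we assign a distribution $z_r$ to every $r\in I\cap W$.

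- If $I=(0,\ell]$, use $y_r^C$, where $C$ is the root containing $r$.
- Otherwise, let $U$ be the smallest active node containing $I$. If $U=I$, use $y_r^U$.
- If $U\ne I$, let $C$ be the child of $U$ containing $r$. Use $y_r^C$ if $C$ contains $t$ or is among the last $w$ children of $U$ which ended before $t$. For all other children, use the anchor $\nu_U$.

An unfinished cell is represented by the present contents of its slots. If a required node or profile is unavailable, use an arbitrary stored point. The answer is $h^{-1}\sum_{r\in W}z_r$, which is a probability distribution on the reservoir.

To identify the times at which this works, call a node $C$ *defective* if its depth is at least $K$ or if $\operatorname{err}(C)>|C|/(16B)$. Let $Z$ be the union of the defective nodes. Call a dyadic interval $I$ *spoiled* if $|I\cap Z|>|I|/B$.

A time $t$ is *bad* if it lies in a spoiled interval $I$ of length less than $8t$, or at most $|I|/4$ steps after the end of such an interval. All other times are *good*.

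**LEMMA 4.1.** *The reservoir is accurate at every good time.*

PROOF. Let $t$ be good. Then $\{t\}$ is not spoiled, so every node containing $t$ has depth less than $K$. Fix $h\le t$ and one of the intervals $I$ above. Since $I$ meets $W$ and $4h\le\ell<8t$, it is not spoiled. We will show that

$$\Big\|\sum_{r\in I\cap W}(z_r-e_{x_r})\Big\|\le\frac{8\ell}{B}.\tag{5}$$

For any node $C$, the cells contained in $C\cap W$ are complete and form a block, possibly empty. They cover all but at most $2|C|/B$ positions of $C\cap W$. If $C$ is not defective, representing $C\cap W$ by the profile of $C$ therefore contributes error at most $3|C|/B$. Representing it by the anchor of its parent contributes at most $3|C|/B+\operatorname{dev}(C)$.

Suppose first that $I=(0,\ell]$, which is a union of roots. The defective roots in $I$ have total length at most $\ell/B$. The discarded roots lie among the first $t/B$ positions, and $t\le2\ell$. The remaining roots contribute at most $3\ell/B$. The total is at most $6\ell/B$.

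Any other $I$ lies inside a root. Let $U$ be the smallest node containing it. This node is not defective, because otherwise $I\subseteq Z$. Also, $t\in U$ or $t\in U^+$, because $h\le|U|/4$. By Lemma 3.3 and the first paragraph, $U$ is active. It is thus the node used by the estimator.

If $U=I$, the error is at most $3\ell/B$. Otherwise, dyadic nesting shows that $I$ is a union of children $C_i$ of $U$ with $i\ge2$. The defective ones contribute at most $\ell/B$. The others contribute at most $3\ell/B$, plus the deviations of those represented by the anchor.

The children which meet $I\cap W$ and are represented by the anchor form a consecutive run $C_u,\ldots,C_v$, if there are any. The children $C_{v+1},\ldots,C_{v+w}$ ended before $t$, and so they lie in $W$. Lemma 3.2 gives $D_v\le4h\le\ell$. By (3) and (4),

$$B\sum_{i=u}^v\operatorname{dev}(C_i)\le\sum_{i=u}^v(P_i+|C_i|)\le D_v+3\sum_{i=u}^v|C_i|\le4\ell.$$

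This proves (5). The error of the answer is at most $16\ell/(Bh)<128/B\le\epsilon$. Observation 2.1 extends this to all bias functions. □

**LEMMA 4.2.** *Suppose that, in every root contained in $(0,16T]$, a uniformly random position lies in a node of depth $K$ with probability at most $\delta/(40B)$. Then the expected number of bad times $t\le T$ is at most $\delta T$. This also holds for a random stream independent of the sampling coins, with probabilities taken over both.*

PROOF. A position lies in at most one node of each depth. By Lemma 3.1 and Observation 3.1, it lies in a defective node of depth less than $K$ with probability at most $K\eta=\delta/(40B)$. Let $T'$ be the power of two with $8T\le T'<16T$. Then

$$\mathbb E\,|Z\cap(0,T']|\le\delta T'/(20B).$$

Every spoiled interval which makes some $t\le T$ bad is contained in $(0,T']$. The maximal spoiled subintervals of $(0,T']$ are disjoint, and their total length is at most $B|Z\cap(0,T']|$. Extending each of them to the right by a quarter of its length covers all the bad times up to $T$. Their expected number is therefore at most $(5/4)\,\delta T'/20\le\delta T$. □

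### 4.2 Bounding the Depth

It remains to show that typical positions have bounded depth. For a dyadic interval $A$, let $\Pi(A)$ be the partition obtained from $A$ by $w+1$ rounds of splitting, with singletons left unchanged.

Given a dyadic interval $U$, choose $r\in U$ uniformly and independently of the profiles. Put $A_0=U$, and let $A_{k+1}$ be the part of $\Pi(A_k)$ containing $r$. Let $N$ be the first $k$ for which $|A_k|=1$.

**LEMMA 4.3.** *For every stream, every dyadic interval $U$ and every integer $\kappa\ge1$,*

$$\Pr[N\ge\kappa]\le\frac{8\,(B\,V_\kappa(U)+1)}{\kappa}.$$

PROOF. Consider a dyadic interval $A$ with $|A|\ge2$ and children $C_1,C_2,\ldots$. Let $s(A)$ be the number of singletons in $\Pi(A)$.

Sum the right-hand inequality of (4) over the children in the right half of $A$. The initial debt is $|A|/4$, and the final debt is nonnegative. Those children which are not singletons have total length at least $|A|/2-s(A)$. With (3), this gives

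$$\frac{|A|}4\le s(A)+B\sum_{i\ge2}\operatorname{dev}(C_i).\tag{6}$$

We now relate these deviations to the stream itself. For a child $C$, put

$$g(C)=\operatorname{err}(C)+\sum_{A'\in\Pi(A),\ A'\subseteq C}|A'|\,\|\mu_{A'}-\mu_A\|.$$

Each round of splitting at least halves every length greater than $1$. Hence the parts of $\Pi(A)$ inside $C$ are no longer than its cells, and every block $J$ of $C$ is a union of such parts. It follows that

$$\Big\|\sum_{r\in J}(y_r^C-\mu_A)\Big\|\le g(C).$$

Taking $J=C=C_1$ gives $(|A|/2)\|\nu_A-\mu_A\|\le g(C_1)$. For $i\ge2$, we obtain $\operatorname{dev}(C_i)\le g(C_i)+|C_i|\,\|\nu_A-\mu_A\|$. Therefore

$$\sum_{i\ge2}\operatorname{dev}(C_i)\le\sum_{i\ge1}g(C_i).$$

By Lemma 3.1 and Observation 3.1, $\mathbb E\sum_i\operatorname{err}(C_i)\le|A|/(8B)$. Substitution in (6) yields

$$\frac18\le\mathbb E\bigg[\frac{s(A)}{|A|}+B\sum_{A'\in\Pi(A)}\frac{|A'|}{|A|}\,\|\mu_{A'}-\mu_A\|\bigg].\tag{7}$$

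Conditioned on $A_k=A$, the position $r$ is uniform in $A$. By Observation 3.1, the profiles inside $A$ keep their original distribution. Averaging (7) over all $A$ with $|A|\ge2$ gives

$$\tfrac18\Pr[N>k]\le\Pr[N=k+1]+B\,\mathbb E\|\mu_{A_{k+1}}-\mu_{A_k}\|.$$

Sum this over $k<\kappa$. The left side is at least $(\kappa/8)\Pr[N\ge\kappa]$. For every outcome of the profiles, the intervals $A_k$ come from partitions as in Definition 2.3. The right side is thus at most $1+B\,V_\kappa(U)$. □

We can now state the main result.

**THEOREM 4.1.** *Let $\mathcal Q$ have complexity $(a,b)$, and let $\epsilon,\delta\in(0,1/2]$. For a suitable $K$, Algorithm 3.2 is an $(\epsilon,\delta)$-universal reservoir of size*

$$n=O\!\left(\frac{b\,\big(a+\log\frac{b}{\epsilon\delta}\big)}{\epsilon^4}\,\log^3\frac1{\epsilon\delta}\right).$$

*This size bound holds at all times and for all outcomes of the random choices. The algorithm does not need to know the length of the stream.*

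PROOF. Put $\kappa=4096\lceil b\rceil B^2$. Lemmas 2.1 and 4.3 give $\Pr[N\ge\kappa]\le1/2$ for every starting interval. By Observation 3.1, we may apply this bound again from $A_\kappa,A_{2\kappa},\ldots$. Thus $\Pr[N>j\kappa]\le2^{-j}$ for all integers $j\ge0$.

Take $j=\lceil\log_2(40B/\delta)\rceil$ and $K=2+(w+1)j\kappa$. When the starting interval is a root, the leaf containing $r$ has depth at most $1+(w+1)N$. This is less than $K$, except with probability at most $\delta/(40B)$.

Lemmas 4.1 and 4.2 now show that the reservoir is universal. The size is $7Kwm$ by Lemma 3.4, which gives the stated bound. □

### 4.3 Sum and Range Queries

For sum queries, one may store exact averages in place of samples. This gives a version which is always correct, and whose size is constant on average.

**COROLLARY 4.1.** *For streams in a Euclidean unit ball, and with exact arithmetic, there is a deterministic one-pass synopsis which estimates the biased average within Euclidean distance $\epsilon$, at every time and for every bias function. For every stream and every $T$, the number of vectors stored, averaged over $t\le T$, is $O(\epsilon^{-3}\log^2(1/\epsilon))$.*

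PROOF. Use the queries $q_u$ of Section 2 with accuracy $\epsilon/2$, and take $K=\infty$. Let $y_r^C$ be the exact empirical distribution of the part of the cell read so far. Only its mean vector needs to be stored. No node is defective, so Lemma 4.1 applies at all times.

Suppose that $k(t)$ nodes contain $t$. The count in Lemma 3.4 gives at most $7w\,k(t)$ profiles, each of at most $B$ vectors. The tail bound in the proof of Theorem 4.1, with $b=1$, shows that $k(t)$ has average $O(wB^2)$ over each root. The roots which meet $(0,T]$ have total length at most $2T$. □

Range queries on continuous attributes satisfy (1), but not (2). In that case, the evolution can be bounded through an assumption on the data.

**THEOREM 4.2.** *Let $\mathcal Q$ be a countable class of measurable queries which satisfies (1). Suppose that the points $x_r$ are independent, and that their distributions $\pi_r$ satisfy $\mathrm{KL}(\pi_r\|\pi)\le H$ for a common distribution $\pi$. Then Algorithm 3.2, with size polynomial in $a$, $H$, $1/\epsilon$ and $1/\delta$, is inaccurate at no more than $\delta T$ of the first $T$ times in expectation, for every $T$. The expectation includes the randomness of the stream.*

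PROOF. Let $\pi_I$ be the average of $\pi_r$ over $r\in I$. For any partitions as in Definition 2.3,

$$\mathbb E\,\mathrm{KL}(\pi_{A_{k+1}}\|\pi_{A_k})=\mathbb E\,\mathrm{KL}(\pi_{A_{k+1}}\|\pi)-\mathbb E\,\mathrm{KL}(\pi_{A_k}\|\pi),$$

where the expectations are over $r$. By convexity of relative entropy, these terms sum to at most $H$. The Pinsker and Cauchy–Schwarz inequalities then give

$$\sum_{k<\kappa}\mathbb E\|\pi_{A_{k+1}}-\pi_{A_k}\|\le\sqrt{H\kappa/2}.$$

Each interval occurs in at most two steps with $A_{k+1}\ne A_k$. Replacing the distributions $\pi_I$ by $\mu_I$ therefore adds at most $2\sum_{I\ni r}\|\mu_I-\pi_I\|$, where $I$ ranges over the dyadic subintervals of $U$. This quantity does not depend on the partitions.

Symmetrization gives $\mathbb E\|\mu_I-\pi_I\|\le2\sqrt{a/|I|}$. Summing over the dyadic lengths, we obtain

$$\mathbb E\,V_\kappa(U)\le\sqrt{H\kappa/2}+14\sqrt a.$$

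By Lemma 4.3, some $\kappa=O((H+\sqrt a)B^4/\delta^2)$ ensures that $\Pr[N\ge\kappa]\le\delta/(40B)$. Take $K=2+(w+1)\kappa$, and apply Lemmas 3.4, 4.1 and 4.2. □

The assumption holds whenever the points have densities at most $e^H$ on the unit cube. No limit is placed on how quickly these densities change.

## 5. MINIMUM RESERVOIR REQUIREMENTS

We will now show that the restrictions in Theorem 4.1 are inherent. Except in Theorem 5.3, the lower bounds allow unlimited auxiliary information.

**THEOREM 5.1.** *Let $\mathcal Q$ be $0/1$-valued, and fix $0<\epsilon<1/4$ and $0<\delta<1/2$. Let $n(T)$ be the least size of a reservoir which is $(\epsilon,\delta)$-universal for streams of length at most $T$.*

1. *If the Littlestone dimension is finite, then $n(T)=O(1)$.*
2. *If the Littlestone dimension is infinite and the VC dimension is finite, then $n(T)=\Omega(\log T)$ and $n(T)=O(\log T\log\log T)$.*
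3. *If the VC dimension is infinite, then $n(T)=\Theta(T)$.*

PROOF. Part 1 follows from Theorem 4.1 and facts (F1)–(F3).

For the upper bound in part 2, take $K=\lceil\log_2T\rceil+6$. No node inside $(0,16T]$ has depth $K$, so Lemmas 4.1 and 4.2 apply. By (F1), we have $m=O(\log\log T)$.

For the lower bound in part 2, present the points of (F3) in order. Fix $t$ and a horizon $h\in\{2,4,8,\ldots\}$ with $h\le t$. On the stream, $q_{t-h+1}-q_{t-h/2+1}$ is the indicator of the older half $(t-h,t-h/2]$ of this horizon. Its true value is $1/2$. If no point from the older half is stored, its estimate is $0$, and one of the two queries has error at least $1/4$.

These older halves are disjoint. Accuracy at time $t$ thus requires $n\ge\lfloor\log_2t\rfloor$. Since $\delta<1/2$, accuracy must be possible at some time $t\ge T/2$.

For part 3, present $T$ shattered points. At time $t$, some query selects exactly those points seen so far which are not stored. For the horizon $t$, its true value is at least $1-n/t$, and its estimate is $0$. Hence $n\ge(1-\epsilon)T/2$. Storing the whole stream gives the upper bound. □

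The product $ab/\epsilon^4$ in Theorem 4.1 is also necessary in general.

**THEOREM 5.2.** *Let $\epsilon\le1/4$ and $\delta<1/2$. Let $a$ exceed an absolute constant, and let $b\ge12\log_2a$. There is a class of $[0,1]$-valued queries of complexity $(a,b)$ for which every $(\epsilon,\delta)$-universal reservoir has size $\Omega(ab/\epsilon^4)$.*

PROOF. Put $\theta=4\epsilon$. For integers $d\ge1$ and $k\ge\log_2d$, let $T=d2^k$ and $X=\{1,\ldots,T\}$. For each interval $J$ and each set $S$ of residues modulo $d$, include the query

$$q_{J,S}(x)=\theta\cdot\mathbf 1[x\in J\text{ and }x\bmod d\in S].$$

On $v$ points, these queries produce at most $(v+1)^22^d$ patterns. The underlying sets therefore have VC dimension $O(d)$. By (F1), condition (1) holds with parameter $c\theta^2d$, for an absolute constant $c\ge1$.

For a fixed $x$, the sum of $v$ terms in (2) has moment generating function at most $\exp(u^2\theta^2v/2)$ at every real $u$. The standard bound on the maximum of $T$ such variables [7] gives (2) with parameter $2\theta^2\ln T\le3\theta^2k$.

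We may thus take $d=\lfloor a/(c\theta^2)\rfloor$ and $k=\lfloor b/(3\theta^2)\rfloor$. The assumptions ensure that $d\ge1$ and $k\ge\max(2,\log_2d)$.

Present the stream $x_r=r$, and let $t\ge T/2$. For each $h=2d,4d,\ldots,2^{k-1}d$, let $J$ be the older half of the horizon. Let $S$ consist of the residues which have no stored point in $J$. The query $q_{J,S}$ has estimate $0$ and true value $2\epsilon|S|/d$.

Accuracy therefore requires at least $d/2$ stored points in each of $k-1$ disjoint intervals. It follows that $n\ge(k-1)d/2=\Omega(ab/\epsilon^4)$. □

Exceptional times are needed even when $a,b=O(1)$. Consider the indicators of class labels, and let $T=2^{n+1}$. For $i=1,\ldots,n+1$, give label $i$ to the positions $(T-2^i,T-2^{i-1}]$, and give the last position a further label. At time $T$, label $i$ has frequency $1/2$ in the horizon $2^i$. A reservoir of size $n$ must miss one of these $n+1$ labels.

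**OBSERVATION 5.1.** *For class counts with unboundedly many labels and $\epsilon<1/2$, every $(\epsilon,\delta)$-universal reservoir of size $n$ has $\delta\ge2^{-n-1}$.*

Finally, call a policy *data-oblivious* if the positions that it stores are independent of the stream, and its answers depend on the stream only through the stored points. This includes the policies in [1, 20], and sampling by arrival time according to any other bias function.

**THEOREM 5.3.** *Let $X=\{0,1\}$, with the single query $q(x)=x$. Let $\epsilon<1/4$, $\delta\le1/16$ and $T=2^L$, where $L\ge2$. A data-oblivious reservoir which is $(\epsilon,\delta)$-universal for streams of length at most $T$ has size $n\ge(L-1)/8$.*

PROOF. Choose $\ell$ uniformly from the $L-1$ values $1,2,4,\ldots,T/4$. Make the stream constant on each dyadic interval of length $\ell$, using independent fair bits. Choose $t$ uniformly in $(T/2,T]$. Let $I$ be the dyadic interval of length $\ell$ which precedes the one containing $t$.

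With probability at least $1/2$, the time $t$ is more than $\ell/2$ steps after the end of $I$. In that case, every $r\in I$ satisfies $\ell/2<t-r<2\ell$. A given stored position satisfies this for at most two values of $\ell$, and the stored positions are independent of $\ell$. Hence, with probability at least $1/2-2n/(L-1)$, no position of $I$ is stored.

On this event, consider the horizon which begins with $I$. Flipping the bit of $I$ changes the true answer by at least $1/2$, and leaves the estimate unchanged. The reservoir therefore fails with conditional probability at least $1/2$. Universality requires

$$\frac T4\Big(\frac12-\frac{2n}{L-1}\Big)\le\frac T{16},$$

which gives the result. □

## 6. CONCLUSIONS AND SUMMARY

We have shown that a constant reservoir requirement need not be tied to one bias function. For queries of finite Littlestone dimension, a single reservoir of constant size serves all horizons and monotone bias functions with small additive error, at most times of every fixed stream. Among $0/1$-valued classes, this property characterizes finite Littlestone dimension. The reservoir must react to the data, since bias by arrival time alone leaves a logarithmic requirement.

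The result is asymptotic, and we have not optimized the constants. Up to logarithmic factors in the parameters, it improves on keeping a sample at every scale once $\log t$ exceeds $b/\epsilon^2$. Computing a deviation requires a maximization over the query class. This is simple for counts and sums, but may be expensive for other classes.

Two quantitative questions remain open: the best dependence on $\epsilon$ for $0/1$-valued classes, and whether the factor $\log\log T$ in Theorem 5.1 is needed.
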